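\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\emph{Proof.}\ }{\hfill\rule{8pt}{8pt}\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Makespan of Peer-to-Peer File Dissemination\\ with Random Contacts and Random Useful Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds a file of $M$ parts, $N$ peers want it, and all capacities are equal. In each round every incomplete peer calls a uniformly random node. Each node answers one random caller and, if it can, sends a uniformly random part that the caller lacks. We determine the number of rounds this takes, up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $M$. It is
\[
\frac M\mu+\min_{k\ge1}\Big\{k\log_{1+\mu}N+\frac M\mu\ln^{(k)}M\Big\},
\]
where $\mu=1-1/e$ and $\ln^{(k)}$ is the $k$-fold logarithm, truncated at zero. The same formula holds with $\mu=1$ if the contacts in each round are given by a random permutation. Thus, for $M\gg\log N\log^*N$, no scheme using the same contact rule is asymptotically faster, even with network coding. Yet the strategy is not within a constant factor of the centralized optimum: the worst ratio over $M$ is of order $\log^*N$. If the server sends every part once before repeating any, the expected time falls to $O(M+\log N)$ for all $M$.
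\end{abstract}

\section{Introduction}

Consider a server with a file of $M$ parts and $N$ peers who all want a copy. Every node can upload one part per round. A central controller can finish in $M+\lfloor\log_2N\rfloor$ rounds and no fewer \cite{kc,bks,mww}. We ask how long it takes when there is no controller, and both the partners and the parts are chosen at random.

\subsection{P2P background and related work}

Mundinger, Weber and Weiss \cite{mww} proposed the centralized optimum as a benchmark for peer-to-peer (P2P) systems. To argue that the benchmark is realistic, they studied a naive randomized strategy in two scenarios. In \emph{NoList} a peer calls a uniformly random node. In \emph{List} it calls a random node among those known to be useful to it. For $M=1$ they proved that the expected makespan, the time until every peer has the file, is $\Theta(\log N)$. For larger $M$ they let the uploader send a random useful part, and simulated \emph{List}. Ganesan and Seshadri \cite{gs} also found in simulations that randomized strategies do well.

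This bears on whether network coding \cite{gr} is needed, or whether simple rules for choosing parts are enough, as measurements suggest \cite{lum}. Random useful selection has been analysed for long-run throughput in a fixed network \cite{mtgr} and for stability when peers arrive and leave \cite{hz}. Those results do not give the makespan when $N$ and $M$ grow together.

We find this makespan asymptotically, for all $M$, in the \emph{NoList} scenario and in a second scenario, \emph{Permutation}, in which calls do not collide. We do not treat \emph{List}. When $M$ is at least a constant multiple of $\log N$, the formula in the abstract reduces to
\[
\frac e{e-1}M+\log_{2-1/e}N\cdot\log^*N\qquad\text{and}\qquad M+\log_2N\cdot\log^*N
\]
in the two scenarios. For long files, therefore, the random choice of parts costs nothing to first order, and the only loss comes from colliding calls. For $M$ near $\log N$ it costs an unbounded, though very slowly growing, factor. A change at the server alone removes this factor.

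\subsection{Gossip background and related work}

\emph{NoList} is the random phone call model with pulls and one upload per node and round. The spreading of a single message is well understood; see \cite{dk}. For many messages, the fast protocols that have been analysed use either coding or specially designed priorities.

With coding, Haeupler \cite{h}, improving on \cite{dmc}, proved that $\Theta(M+\log N)$ rounds are needed and sufficient in the random phone call model. Khabbazian and Niu \cite{kn} obtained $M+o(M)+O(\log N)$ rounds by combining coding with random permutations.

Without coding, the closest work is that of Sanghavi, Hajek and Massouli\'e \cite{shm}, for $M$ polynomial in $N$. They show that pulling takes $\Theta(M\log N)$ rounds if the caller names a part without knowing what the other node holds. Their protocol \textsc{Interleave}, which alternates prioritized pushes and pulls and also needs no such knowledge, takes at most $9M+O(\log N)$ rounds. For selection that uses the holdings of both nodes, as ours does, they analyse a priority rule with one part initially at each node and no upload limit. Fernandess and Malkhi \cite{fm} also design a rule for parts that start at different nodes. We know of no earlier result that gives even the order of the makespan for random useful selection from a single server, for all $M$.

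The difficulty is that parts compete. A node with $d$ useful parts forwards a given one with probability $1/d$, so we cannot follow one part, or one linear functional as in \cite{h}, as though it were alone. We show instead that such competition cannot hold back rare parts for long while peers are short of things to download.

\subsection{Outlook}

Section~\ref{s:model} gives the model. Section~\ref{s:bulk} shows that almost all of a long file is delivered at the full rate of the contacts. Section~\ref{s:last} bounds the time for the last parts from above and below. Section~\ref{s:main} combines these into the main result, Theorem~\ref{t:main}. Section~\ref{s:fresh} treats a server that does not repeat itself, and Section~\ref{s:disc} concludes.

\section{The Random Contact Model}\label{s:model}

The \emph{nodes} are the server and the $N$ peers. Let $S_u(t)$ be the set of parts held by node $u$ at time $t$, that is, after round $t$. Initially the server has all $M$ parts and the peers have none. A part is \emph{released} once some peer holds it. In each round, contacts are drawn afresh by one of two rules.

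\begin{itemize}
\item \emph{NoList.} Every incomplete peer calls one of the other $N$ nodes uniformly at random. Every node that is called \emph{serves} one of its callers, chosen uniformly at random. Here we put $\mu=1-1/e$.
\item \emph{Permutation.} A uniformly random permutation of the nodes is drawn. Every node serves its image, provided that this is an incomplete peer other than itself. Here we put $\mu=1$.
\end{itemize}

If $u$ serves $w$, written $u\to w$, then $u$ uploads a uniformly random element of $S_u\setminus S_w$, if there is one. These choices are independent. A \emph{naive} server follows this rule too. A \emph{non-repeating} server sends a random unreleased part as long as there is one, and is naive afterwards. The makespan $T$ is the first time at which all peers are complete. We count rounds; in the units of \cite{mww} the makespan is $T/M$.

Throughout, $N$ is large. The notation $o(\cdot)$ refers to $N\to\infty$ and is uniform in $M$ and in the state. Constants, including those in $O(\cdot)$, may depend on fixed parameters such as $\eps$, but not on $N$, $M$ or the state. The process is Markov, so statements about an arbitrary starting state can be applied at stopping times. We use only the following properties of the contacts.

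\begin{lemma}\label{l:contact}
There are $\mu_-\le\mu\le\mu_+$, both equal to $\mu+o(1)$, such that in any state with $m$ incomplete peers:
\begin{itemize}
\item[(a)] a given node serves somebody with probability at most $\mu_+$;
\item[(b)] $\max\{\mu_-,\,1-m/N-o(1)\}\le N\,P(u\to w)\le1$ for each incomplete $w\ne u$;
\item[(c)] $P(u\to w,\ u'\to w')\le(1+o(1))P(u\to w)P(u'\to w')$ for $u\ne u'$.
\end{itemize}
\end{lemma}

\begin{proof}
For \emph{Permutation}, one contact has probability $1/(N+1)$ and two have probability at most $1/((N+1)N)$. For \emph{NoList}, a node is called with probability at most $1-(1-1/N)^N$, which gives (a). Give the calls independent uniform marks in $[0,1]$, and let each node serve the call with the lowest mark. If there are $m'$ incomplete peers other than $u$ and $w$, then
\[
N\,P(u\to w)=\int_0^1(1-x/N)^{m'}\,dx .
\]
Since $m'\le\min\{m,N-1\}$, this gives (b). For (c) we may take $w\ne w'$. Given their marks $x$ and $x'$, each incomplete peer outside $\{u,u',w,w'\}$ displaces neither call with probability $1-(x+x')/N\le(1-x/N)(1-x'/N)$. Integrating gives (c) with the factor $(1-1/N)^{-4}$.
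\end{proof}

Let $Y$ count the uploads in one round that belong to a prescribed set of triples (uploader, downloader, part), and let $y=EY$. Each node uploads at most once, so (c) gives $EY^2\le y+(1+o(1))y^2$. Hence, using the Cauchy--Schwarz and Paley--Zygmund inequalities,
\begin{equation}\label{e:second}
\operatorname{Var}Y\le y+o(1)y^2,\qquad P(Y\ge1)\ge\frac y{1+2y},\qquad P(Y\ge y/2)\ge\frac y{4(1+2y)} .
\end{equation}

Let $\ln^{(k)}$ be the $k$-fold iterate of $x\mapsto\ln\max\{x,1\}$, and let $\log^*x$ be the least $k\ge0$ with $\ln^{(k)}x\le1$. Define
\[
L=\log_{1+\mu}N,\qquad G(A)=\min_{k\ge1}\Big\{kL+\frac A\mu\ln^{(k)}A\Big\}.
\]

Consider any scheme, coded or not, that sends at most one part's worth of data along each contact. The server must make at least $M$ uploads. By Lemma~\ref{l:contact}(a), its number of uploads in $t$ rounds is dominated by a binomial variable with parameters $t$ and $\mu_+$. Also, the expected number of nodes holding any data at time $t$ is at most $(1+\mu_+)^t$. So for every fixed $\eps>0$, any such scheme has
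\begin{equation}\label{e:any}
T\ge(1-\eps)\max\{M/\mu,L\}\quad\text{with probability }1-o(1).
\end{equation}

\begin{lemma}\label{l:G}
The function $G$ is nondecreasing. Fix $\eta>0$.
\begin{itemize}
\item[(a)] $G(A)\le L(1+\log^*A)$. In particular, $G(A)=o(A)$ for $A\ge L^2$.
\item[(b)] $G(A)=L(\log^*N+O(1))$ for $\eta L\le A\le N$.
\item[(c)] $A=o(G(A))$ for $A\le L/\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $k=1+\log^*A$. For (b), put $y=\ln^{(k)}A$. For every $k$ we have $\log^*A\le k+\log^*y\le k+\eta y+O(1)$, so $G(A)\ge L(\log^*A-O(1))$. In this range $\log^*A=\log^*N+O(1)$. Part (c) is clear for $A\le\sqrt L$. Otherwise $G(A)/A\ge\min\{\eta k_0,\ln^{(k_0)}\sqrt L\}$ for every fixed $k_0$.
\end{proof}

\section{Dissemination of Most of the File}\label{s:bulk}

In this section the server may be of either kind. A contact is wasted when the uploader has nothing new to offer. We shall see that if this often happens to the least advanced peers, then many of them hold nearly the same parts. So we first show that such a crowd is rare as long as it lacks many released parts.

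\subsection{Crowds of similar peers}

A peer who belonged to the crowd $s$ rounds ago differs from it in $O(s)$ parts, and so passes it a given new part at a rate of order at least $1/s$. The divergence of $\sum1/s$ makes the part spread even if the crowd is present in only a small fraction of the rounds. The next inequality expresses this.

\begin{lemma}\label{l:harm}
Let $1\le b_1\le\dots\le b_n\le\tau$ with $n\le N$, and let $\lambda_k=\sum_{i<k}1/(b_k-b_i+1)$. For every integer $h\ge1$,
\[
\sum_{2^{h+1}<k\le n}\frac1{\lambda_k}\le\frac{4\tau}h+2^{h+1}\log_2N .
\]
\end{lemma}

\begin{proof}
Put $b_k=b_n$ for $k>n$. Let $2^r<k\le2^{r+1}$ with $r\ge h+1$, and let $\ell$ run over the $h$ values $2^{r-h},\dots,2^{r-1}$. The indices $i$ with $k-\ell\le i<k-\ell/2$ contribute at least $(\ell/2)/(b_k-b_{k-\ell}+1)$ to $\lambda_k$, and these sets of indices are disjoint. The inequality between arithmetic and harmonic means gives
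\[
\frac1{\lambda_k}\le\frac2{h^2}\sum_\ell\frac{b_k-b_{k-\ell}+1}\ell .
\]
Over $2^r<k\le2^{r+1}$, the differences $b_k-b_{k-\ell}$ sum to at most $\ell(b_{2^{r+1}}-b_{2^{r-1}})$. So this range contributes at most $(2/h)(b_{2^{r+1}}-b_{2^{r-1}}+2^h)$. Now sum over the at most $\log_2N$ values of $r$.
\end{proof}

Fix $K\ge1$ and $0<\delta<1$. A peer $w$ is \emph{near} a peer $v$ if $|S_w\setminus S_v|\le K$ and $|S_v\setminus S_w|\le K$. Call $v$ \emph{crowded} if at least $\delta N$ peers are near it. The \emph{backlog} of $v$ is the set of released parts that it lacks.

\begin{lemma}\label{l:crowd}
For every $\eta>0$ there is a constant $C\ge1$ such that the following holds for all integers $\tau\ge CL$. Start from a state in which the backlog of $v$ has at least $C\tau$ parts, and suppose that no peer has so far received more than $\tau$ parts from the server. Then the expected number of times in $\{0,\dots,\tau-1\}$ at which $v$ is crowded is at most $\eta\tau$.
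\end{lemma}

\begin{proof}
The proof has three steps. It uses a large constant $B$, chosen at the end.

(i) We group the backlog into bundles. For each peer $u$ let $d_u=|S_u(0)\setminus S_v(0)|$. For each part $j$ in the backlog let
\[
p_j=\sum_{\text{peers }u:\ j\in S_u(0)}\frac\tau{d_u+\tau}.
\]
We claim that $\sum_j\min\{1,p_j\}\ge Q$, where $Q=4\tau(B+1)$. Let $X=\{j:p_j\ge1\}$. We may assume $|X|<Q$. Let $e_u$ be the number of backlog parts outside $X$ that $u$ holds, and let $f_u$ be the number of these that it received from the server. Then $d_u\le e_u+Q$, $f_u\le\min\{e_u,\tau\}$ and $\sum_uf_u\ge C\tau-Q$. Hence
\[
\sum_{j\notin X}p_j\ge\sum_u\frac{\tau e_u}{e_u+Q+\tau}\ge\sum_u\frac{\tau f_u}{Q+2\tau}\ge\frac{C\tau-Q}{4B+6}\ge Q
\]
for $C$ large. This proves the claim. Grouping parts greedily, we obtain $4\tau$ disjoint \emph{bundles} $J$, each with $B\le\sum_{j\in J}\min\{1,p_j\}<B+1$.

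(ii) Call a round \emph{active} for $J$ if, at its start, at least $\delta N/2$ peers are near $v$ and hold no part of $J$. Suppose $v$ is crowded at the start of a round $r\le\tau$. At most $\tau$ bundles meet $S_v$. Each peer near $v$ holds parts from at most $K$ of the other bundles. So at most $2K$ of those are met by more than half of the peers near $v$. The round is therefore active for at least $3\tau-2K\ge2\tau$ bundles, which is half of them. It suffices to show that each bundle has at most $\eta\tau/2$ active rounds in expectation.

(iii) Fix $J$. We define $\Lambda_r$ and $Z_r$ for $r=1,\dots,\tau$ in turn. Put
\[
\Lambda_r=\frac B\tau+\sum_{s<r}\frac{Z_s}{r-s}.
\]
If round $r$ is not active, put $Z_r=0$. Otherwise, consider the peers who are near $v$ and hold no part of $J$ at its start, and let $Y_r$ be the number of them who receive a part of $J$. Put $Z_r=\min\{Y_r,\lceil\Lambda_r\rceil\}$, and call $Z_r$ of these peers the \emph{recruits} of round $r$. No peer is recruited twice, and no recruit held a part of $J$ at time $0$.

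Let $w$ be near $v$ at the start of round $r$. A recruit $u$ of round $s<r$ then has $|S_u\setminus S_w|\le2K+r-s\le3K(r-s)$. Every peer $u$ has $|S_u\setminus S_w|\le d_u+\tau+K\le3K(d_u+\tau)$. Moreover $\sum_u|S_u(0)\cap J|/(d_u+\tau)\ge B/\tau$. Add the contributions of the recruits and of the original holders, using Lemma~\ref{l:contact}(b) and $\mu_-\ge1/2$. This shows that in an active round $Y_r$ has conditional mean at least $c\Lambda_r$, where $c=\delta/(12K)$. By \eqref{e:second}, the conditional mean of $Z_r$ is at least
\[
\frac{c\Lambda_r}{4(1+2c\Lambda_r)}\max\{1,c\Lambda_r/2\}\ge\frac{c\Lambda_r}{20}.
\]
So the expected number of active rounds is at most $(20/c)\,E\sum_rZ_r/\Lambda_r$.

List the recruits in order, and let $b_k$ be the round of the $k$th. If $b_k=r$, then in the notation of Lemma~\ref{l:harm} we have $\lambda_k\le\Lambda_r+Z_r-1\le2\Lambda_r$. For the first $2^{h+1}$ recruits we use $\Lambda_r\ge B/\tau$ instead. Thus, on every sample path,
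\[
\sum_r\frac{Z_r}{\Lambda_r}=\sum_k\frac1{\Lambda_{b_k}}\le\frac{2^{h+1}\tau}B+\frac{8\tau}h+2^{h+2}\log_2N .
\]
Since $\log_2N\le L\le\tau/C$, this is at most $c\eta\tau/40$ if we choose first $h$, then $B$, and then $C$ large.
\end{proof}

\subsection{Progress at the full rate}

Let $\Delta(t)$ be the largest number of parts that any peer lacks at time $t$.

\begin{lemma}\label{l:bulk}
For every $\eps>0$ there is a constant $C$ such that, if $M\ge CL$, there is a stopping time $\rho$ with $E\rho\le(1+\eps)M/\mu$ and $E\Delta(\rho)\le\eps M$.
\end{lemma}

\begin{proof}
It suffices to prove this for small $\eps$, with $14\eps$ in place of $\eps$ in the conclusion. Let $g=\eps^2M$, and choose $K\ge1$ with $e^{-\eps K}\le\eps/2$. For $C$ large we have $K\le g/2$ and $(\ln N)/\eps\le g$.

Let $D$ be the number of released parts. Put $s_0=D-g$, and $s_v=|S_v|$ for the peers $v=1,\dots,N$. We follow the smoothed minimum
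\[
W=-\frac1\eps\ln\Big(e^{-\eps s_0}+\frac1N\sum_{v=1}^Ne^{-\eps s_v}\Big).
\]
The weights $\pi_0=e^{-\eps(s_0-W)}$ and $\pi_v=e^{-\eps(s_v-W)}/N$ sum to $1$. Hence $s_0\ge W$ and $s_v\ge W-g$. Also $W$ is nondecreasing and lies in $[-2g,M]$. Let $q_i$ be the conditional probability that $s_i$ increases in the next round. Since $-\ln(1-x)\ge x$, the expected increase of $W$ is at least
\begin{equation}\label{e:drift}
\frac{1-e^{-\eps}}\eps\sum_{i=0}^N\pi_iq_i\ge(1-\eps)\sum_{i=0}^N\pi_iq_i .
\end{equation}
Let $H=\lceil M/\eps\rceil$. Let $\rho$ be the first time at which $W\ge(1-\eps)M$, or $H$ if that is earlier.

Consider a time before $\rho$. Call an index $i$ \emph{high} if $s_i>W+K$. The high indices have total weight at most $2e^{-\eps K}\le\eps$. If $0$ is not high, then at least $M-W-2g$ parts are unreleased, while each peer lacks at most $M-W+g$. As $M-W\ge g/\eps$, we get $q_0\ge(1-3\eps)\mu_-$.

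Call the time \emph{bad} if some peer $w$ that is not high has $S_v\subseteq S_w$ for at least $\eps N$ peers $v$. If the time is not bad, then every peer that is not high has $q_w\ge(1-\eps)\mu_-$. In that case \eqref{e:drift} is at least $(1-6\eps)\mu$.

Suppose the time is bad. At most $\eps N/2$ peers have $s_v<W-K$, because each such peer has weight above $e^{\eps K}/N$. So at least $\eps N/2$ peers $v$ have $S_v\subseteq S_w$ and $|S_w\setminus S_v|\le2K$. Each of them is crowded, with parameters $2K$ and $\eps/2$. Each has a backlog of size $D-s_v\ge(W+g)-(W+K)\ge g/2$.

Let $C'$ be the constant of Lemma~\ref{l:crowd} for these parameters and $\eta=\eps^3$. Put $\tau=\lfloor g/(2C')\rfloor$, which is at least $C'L$ for $C$ large. The probability that the server serves some peer more than $\tau$ times by time $H$ is at most $N(eH/(\tau N))^\tau$. This is $o(1)$, since $H/\tau$ is bounded.

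For fixed $v$, consider the times before $H$ at which the hypotheses of Lemma~\ref{l:crowd} hold. Cover them greedily by disjoint intervals of length $\tau$, each starting at such a time. There are at most $2H/\tau$ intervals, and they start at stopping times. So $v$ is crowded at no more than $2\eta H$ of these times in expectation. Summing over $v$, the expected number of bad times before $\rho$ is at most $4\eta H/\eps+o(H)\le6\eps M$.

Adding up the increases of $W$ now gives $(1-6\eps)\mu(E\rho-6\eps M)\le M+2g$. Hence $E\rho\le(1+14\eps)M/\mu$, and $P(\rho=H)\le2\eps$ by Markov's inequality. If $\rho<H$ then $\Delta(\rho)\le\eps M+g$. So $E\Delta(\rho)\le4\eps M$.
\end{proof}

\section{Dissemination of the Last Parts}\label{s:last}

In this section the server is naive. The following picture, which the proofs make precise, explains the function $G$. A released part needs about $L$ rounds to reach most peers. Until then the server may send it again, because its callers still lack it. So the server acts as a coupon collector whose list of missing coupons is $L$ rounds out of date. If $R$ parts are missing, about $Re^{-\mu L/R}$ remain after $L$ rounds. Starting from $R\approx L$, this recursion takes about $\log^*N$ steps to finish. Similar recursions occur in parallel load balancing \cite{lw}.

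\subsection{Upper bound}

Call a part \emph{rare} if at most $N/2$ peers hold it. For a small constant $\delta$, call a round \emph{calm} if at its start at least $(1-\delta)N$ peers hold exactly the same set, and \emph{busy} otherwise. In a calm round we call these peers the \emph{core}. They hold precisely the parts that are not rare.

We measure progress by a \emph{clock} that moves forward by $1$ in a calm round and back by a constant $\kappa$ in a busy round. The next proof uses a negative-moment supermartingale, a device also used in \cite{shm}, but applies it to a weighted count of holders.

\begin{lemma}\label{l:part}
For $0<\eps<1$ there are positive integers $\kappa$ and $a_0$ such that the following holds for every sufficiently small constant $\delta$. Start from a state with at most $r$ rare parts, where $r\ge1$. For $1\le n\le N$ put
\[
a=\max\{a_0,r/n\},\qquad\beta=\frac\mu{(1+\eps)a},\qquad x_*=(1+\eps)\log_{1+\mu}(Nr/n)+\kappa a .
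\]
\begin{itemize}
\item[(a)] Let $j$ be a rare part held by at least $n$ nodes, and let $x\ge0$. The probability that $j$ is still rare at some time when the clock has advanced by $x_*+x$ or more is at most $e^{-\beta x}$.
\item[(b)] Let every rare part be held by at least $n$ nodes, and let $0<r'\le r$. The expected advance of the clock until fewer than $r'$ parts are rare is at most $x_*+1+(1+\ln(r/r'))/\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d_u$ now be the number of rare parts held by node $u$. While $j$ is rare, put
\[
\Phi=\sum_{\text{nodes }u:\ j\in S_u}\frac1{d_u},\qquad\text{so that}\qquad\frac1a\le\frac nr\le\Phi\le N .
\]
Let $\gamma=(1+\eps)/\ln(1+\mu)$ and $f(\phi)=B/\phi+\gamma\ln(N/\phi)$, where $B$ is a large constant. This function is convex and decreasing, and $0\le f(\Phi)\le x_*$ if we set $\kappa=\lceil B+\gamma\rceil$. Let $\theta$ be the advance of the clock. We show that
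\begin{equation}\label{e:super}
\mathbf 1\{j\text{ is rare}\}\exp\big(\beta(f(\Phi)+\theta)\big)
\end{equation}
is a supermartingale. Part (a) then follows from the maximal inequality.

Consider one round. Let $I_u$ indicate that holder $u$ downloads a rare part, and put $\Phi^-=\sum_u1/(d_u+I_u)$, summed over the current holders. Then $\Phi^-\ge\Phi/2$. Also $\Phi^-\ge\Phi/(1+\Phi)$, because $x/(1+x)$ is subadditive. So $U=f(\Phi^-)-f(\Phi)$ lies in $[0,\kappa]$. If $j$ stays rare, the new value of $\Phi$ is at least $\Phi^-$. Thus \eqref{e:super} cannot increase in a busy round.

Now let the round be calm, and let $Z$ be the number of core peers who receive $j$. Then $EZ\ge\mu'\Phi$, where $\mu'=(1-\delta)\mu_-$. If $j$ stays rare, each of these peers has $d_u=1$, so the new value of $\Phi$ is at least $\Phi^-+Z$. By convexity, $f(\Phi)$ increases by at most $U-V$, where $V=f(\Phi)-f(\Phi+Z)\ge0$. Since $e^{\beta(U-V)}\le e^{\beta U}+e^{-\beta V}-1$, it suffices to prove
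\begin{equation}\label{e:UV}
E(e^{\beta U}-1)\le\eps\beta/4\qquad\text{and}\qquad E(1-e^{-\beta V})\ge(1+\eps/4)\beta .
\end{equation}
Indeed, these give $Ee^{\beta(U-V)}\le1-\beta\le e^{-\beta}$. We choose first a large threshold $\phi_0$, then $B$, and then $a_0\ge\kappa$ and $\delta$.

At most $2\delta N$ nodes hold a rare part, so $EI_u\le2\delta$. Hence
\[
E(\Phi-\Phi^-)\le2\delta\sum_ud_u^{-2}\le2\delta\min\{\Phi,\Phi^2\}.
\]
As $U\le(4B/\Phi^2+2\gamma/\Phi)(\Phi-\Phi^-)$, we get $EU\le8\delta\kappa$. Since $\beta U\le1$, we have $e^{\beta U}-1\le2\beta U$. The first inequality in \eqref{e:UV} follows for $\delta\le\eps/(64\kappa)$. For the second there are two cases.\medskip

\noindent{\bf Case 1:} $\Phi\ge\phi_0$. Choose $\zeta>0$ with $\gamma\ln(1+(1-\zeta)\mu)\ge1+\eps/2$, and take $\delta\le\zeta/4$. By \eqref{e:second} and Chebyshev's inequality, $Z\ge(1-\zeta)\mu\Phi$ with probability at least $1-\eps/20$, provided $\phi_0$ is large in terms of $\eps$. On this event $V\ge1+\eps/2$. For $a_0$ large, $(1-\eps/20)(1-e^{-\beta(1+\eps/2)})\ge(1+\eps/4)\beta$.\medskip

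\noindent{\bf Case 2:} $\Phi<\phi_0$. If $Z\ge1$, then $\beta V\ge z$, where $z=\beta B/(\Phi(1+\Phi))$. So \eqref{e:second} gives
\[
E(1-e^{-\beta V})\ge\frac{\mu'\Phi}{1+2\Phi}(1-e^{-z}).
\]
If $z\le\sqrt B$, use $1-e^{-z}\ge z/(1+\sqrt B)$. The right side is then at least $\mu'\beta B/((1+2\phi_0)^2(1+\sqrt B))$, which exceeds $2\beta$ for $B$ large. If $z>\sqrt B$, use $\Phi\ge1/a$. The right side is then at least $\mu'(1-e^{-\sqrt B})/(a+2)$, which exceeds $(1+\eps/4)\beta$ for $B$ and $a_0$ large and $\delta$ small.\medskip

This proves (a). For (b), suppose the advance exceeds $x_*+1+x$. One round before the end, the clock had advanced by at least $x_*+x$ and at least $r'$ parts were rare. By (a) and Markov's inequality this has probability at most $\min\{1,(r/r')e^{-\beta x}\}$. Integrate over $x\ge0$.
\end{proof}

From now on we fix $\delta$ small enough for Lemma~\ref{l:part} and such that $(12\delta)^{\eps/2}\le1/2$. The next lemma converts clock time to real time.

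\begin{lemma}\label{l:clock}
Start from a state in which every peer lacks at most $A$ parts, where $A\ge1$. Let $\Theta$ be the advance of the clock until no part is rare. Then $ET\le E\Theta+\eps L+O(A)$.
\end{lemma}

\begin{proof}
In a busy round, more than $\delta N^2$ ordered pairs of peers $(u,w)$ have $S_u\ne S_w$. At least half of them have $S_u\not\subseteq S_w$. So the expected number of uploads in the round is at least $\delta N/4$. At most $AN$ uploads remain, and so the expected number of busy rounds is at most $4A/\delta$. The time until no part is rare equals $\Theta$ plus $\kappa+1$ for each busy round until then.

In the first calm round after that time, the core holds the whole file. From then on, Lemma~\ref{l:contact}(b) shows that each incomplete peer gains a part with probability at least $1-3\delta$ in each round. After $t\ge2A$ such rounds, some peer is incomplete with probability at most $N2^t(3\delta)^{t/2}\le N2^{-t/\eps}$. So this last phase has expected length at most $2A+\eps L+O(1)$.
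\end{proof}

\begin{lemma}\label{l:end}
Let $0<\eps<1$ and $A\ge1$. Start from a state in which at most $A$ parts are rare and every peer lacks at most $A$ parts. Then $ET\le(1+3\eps)G(A)+O(A)$.
\end{lemma}

\begin{proof}
Let $k$ attain the minimum in $G(A)$. Put $x_0=\ln^{(k)}A$ and $x_{i+1}=e^{x_i}$. Then $x_k\ge A$, and $x_i\ge e^{i-1}$ for $i\ge1$. Put $r_0=A$, and $r_i=Ax_i^{-1-\eps}$ for $i\ge1$. For $i=0,\dots,k-1$, let stage $i$ last until fewer than $r_{i+1}$ parts are rare. As $r_k\le1$, no part is rare after the last stage.

A stage with $r_i<1$ is empty. To the others we apply Lemma~\ref{l:part}(b) with $n=1$, since the server holds every part. We have $\ln(r_i/r_{i+1})\le(1+\eps)x_i$. So the expected advance in stage $i$ is at most
\[
(1+\eps)L+O(r_i)+\frac{(1+\eps)^2}\mu\max\{a_0,r_i\}\,x_i .
\]
For $i=0$ the last two terms are at most $(1+\eps)^2Ax_0/\mu+O(A)$. For $i\ge1$ they are $O(Ax_i^{-\eps})$, and these sum to $O(A)$. Lemma~\ref{l:clock} completes the proof.
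\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{l:lower}
Let $0<\eps<1/3$. Start from a state with exactly $A$ unreleased parts, where $1\le A\le L^2$. Then $T\ge(1-3\eps)G(A)$ with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor(1-\eps)L\rfloor$. Fix a time $t$, and count the nodes that hold a part which was unreleased at time $t$. By Lemma~\ref{l:contact}(a), up to time $t+\ell$ this count has expectation at most
\begin{equation}\label{e:slow}
(1+\mu_+)^\ell\le N^{1-\eps/2}.
\end{equation}
So if some part is unreleased at time $t$, then $T>t+\ell$ with probability $1-o(1)$. Put
\begin{equation}\label{e:n}
n=\Big\lfloor(1-\eps)\min_{j\ge1}\Big\{j\ell+\frac A{\mu_+}\ln^{(j)}A\Big\}\Big\rfloor .
\end{equation}
Then $n+1\ge(1-3\eps)G(A)$ and $n\le L^3$. If $n\le\ell$ we are done. Otherwise it suffices to show that, with probability at least $1-\eps/2$, some part is unreleased at time $n-\ell$.

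Let $R_t$ be the number of unreleased parts at time $t$, with $R_t=A$ for $t<0$. Call round $t+1$ \emph{exceptional} if the server serves a peer holding a part that was unreleased at time $\max\{0,t-\ell\}$. By \eqref{e:slow} and Lemma~\ref{l:contact}(b), the probability of an exceptional round among the first $n$ is at most $L^3N^{-\eps/2}=o(1)$.

Let $X_0=0$. Let $X_{t+1}-X_t$ be $1/R_t$ if round $t+1$ releases a part and is not exceptional, and $0$ otherwise. In a round that is not exceptional, the peer served by the server lacks at least $R_{t-\ell}$ parts. So, while $R_t\ge1$, the increment has conditional mean at most $\mu_+/R_{t-\ell}$. The squares of all the increments sum to at most $\sum_{r\ge1}r^{-2}<2$. By Kolmogorov's inequality for martingales, with probability at least $1-\eps/4$ the process $X$ never exceeds the sum of its conditional mean increments by more than $K=\sqrt{8/\eps}$.

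Assume this, and that none of the first $n$ rounds is exceptional. For $t\le n$ we then have $X_t=\sum_{R_t<r\le A}1/r\ge\ln((A+1)/(R_t+1))$. So $R_t=0$ implies $X_t>\ln A$, and otherwise $1/R_t\le2e^{X_t}/A$. Therefore
\begin{equation}\label{e:delay}
X_t\le K+\frac{\mu_+}A\Big(\min\{t,\ell\}+2\sum_{0\le r<t-\ell}e^{X_r}\Big),\qquad t\le n .
\end{equation}
It remains to deduce that $X_{n-\ell}<\ln A$.

Write $n=k\ell+s$ with $k\ge1$ and $0\le s<\ell$. Put $y_i=\ln^{(k+1-i)}A$ for $1\le i\le k$. We first check that $y_1$ exceeds any given constant $y_*$ when $N$ is large. If not, then $\ln^{(k+c)}A=0$ for $c=1+\log^*y_*$. Then \eqref{e:n} gives $k\le(1-\eps)(k+c)$, so $k$ is bounded, and hence so is $A$. But for bounded $A$, \eqref{e:n} gives $n\le\ell$, which we have excluded. In particular $y_{i+1}=e^{y_i}$ and $y_i\ge i+1$.

Put $\sigma=\mu_+s/A$ and $\lambda=\mu_+\ell/A$. Taking $j=k$ in \eqref{e:n} gives $\sigma\le(1-\eps)y_1$. If $k\ge2$, taking $j=k-1$ gives $\lambda\le(1-\eps)y_2$. Let $h_i=X_{s+(i-1)\ell}$ for $1\le i\le k$. Since $X$ is nondecreasing, \eqref{e:delay} yields
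\begin{align*}
h_1&\le K+\sigma\le K+(1-\eps)y_1,\\
h_2&\le K+\lambda+2\sigma e^{h_1}\le K+(1-\eps)y_2+2y_1e^{h_1},\\
h_{i+1}&\le K+2(i+1)\lambda e^{h_i}\le K+2y_i^2e^{h_i}\qquad(2\le i<k).
\end{align*}
For $y_*$ large in terms of $\eps$, induction gives $h_i\le(1-\eps/2)y_i$ for all $i\le k$. Hence $X_{n-\ell}=h_k<y_k=\ln A$.
\end{proof}

\section{Decentralized Solution for a Naive Server}\label{s:main}

We can now give the makespan for every number of parts.

\begin{theorem}\label{t:main}
Consider either the NoList or the Permutation scenario, with a naive server, and let
\[
F=\frac M\mu+\min_{k\ge1}\Big\{k\log_{1+\mu}N+\frac M\mu\ln^{(k)}M\Big\}.
\]
Then $\sup_{M\ge1}E|T/F-1|\to0$ as $N\to\infty$. In particular $T\sim F$ in probability and in expectation, however $M$ varies with $N$.
\end{theorem}

\begin{proof}
We have $F=M/\mu+G(M)$. Fix a small $\eps>0$, and let $C_0\ge1$ be the constant in the term $O(A)$ of Lemma~\ref{l:end}. Let $C$ and $\rho$ be given by Lemma~\ref{l:bulk}, with $\eps/C_0$ in place of $\eps$.

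Suppose $M\ge CL$. Each rare part is lacked by at least half of the peers, so at most $2\Delta(\rho)$ parts are rare at time $\rho$. Unless all peers are complete, apply Lemma~\ref{l:end} at that time with $A=\min\{M,2\Delta(\rho)\}$. This gives
\[
ET\le(1+\eps)M/\mu+(1+3\eps)G(M)+2\eps M .
\]
If $M<CL$, apply Lemma~\ref{l:end} at time $0$ and use Lemma~\ref{l:G}(c). In both cases $ET\le(1+4\eps)F$.

Next we show that $T\ge(1-4\eps)F$ with probability at least $1-2\eps$. For $M<L$ this follows from Lemmas~\ref{l:lower} and \ref{l:G}(c). Let $M\ge L$ and $t=\lfloor(1-\eps)M/\mu\rfloor$. By Lemma~\ref{l:contact}(a), with probability $1-o(1)$ the number $A$ of parts unreleased at time $t$ is at least $\eps M/2$. If $M>L^2$ this suffices, by Lemma~\ref{l:G}(a). If $M\le L^2$, apply Lemma~\ref{l:lower} at time $t$, and note that $G(A)=(1-o(1))G(M)$ by Lemma~\ref{l:G}(b).

Finally, $E|T/F-1|=E(T/F-1)+2E\max\{0,1-T/F\}\le16\eps$.
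\end{proof}

If $M\ln M=o(L)$, then $T\sim L$, as for a single part. If $M\sim L/\ln^{(k)}L$ with $k$ fixed, then $T\sim(k+1)L$. Once $M$ is at least a constant multiple of $L$, we have $T\sim M/\mu+L\log^*N$. For $M/(L\log^*N)\to\infty$ this meets the bound \eqref{e:any}, so coding gives no first-order gain. In the \emph{Permutation} scenario it then also meets the centralized optimum. The largest loss against that optimum is as follows.

\begin{theorem}\label{t:ratio}
In either scenario, with a naive server, as $N\to\infty$,
\[
\sup_{M\ge1}\frac{ET}{M+\lfloor\log_2N\rfloor}\sim\frac{\log^*N}{\log_2(1+\mu)} .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main} we may replace $ET$ by $F$. By Lemma~\ref{l:G}(a), $F\le M/\mu+L(1+\log^*N)$ for $M\le N$, and $F=O(M)$ for $M>N$. As $L=\log_2N/\log_2(1+\mu)$, this gives the upper bound. For the lower bound, take $M=\lceil\eta L\rceil$, apply Lemma~\ref{l:G}(b), and then let $\eta\to0$.
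\end{proof}

\section{Decentralized Solution for a Non-Repeating Server}\label{s:fresh}

The lower bound of Lemma~\ref{l:lower} comes from the server sending parts that it has sent before. Some BitTorrent clients avoid this, in a mode known as super-seeding. We show that avoiding it restores the optimal order, with no change to the peers.

\begin{theorem}\label{t:fresh}
Consider either scenario, with a non-repeating server. For every $\eps>0$ there is a constant $C$ such that, for all large $N$ and all $M$,
\[
ET\le(1+\eps)(M/\mu+L)+C\min\{M,L\}.
\]
So $ET=\Theta(M+\log N)$. In the Permutation scenario, $ET\sim M+\log_2N$ whenever $M/\log N$ tends to $0$ or to $\infty$.
\end{theorem}

\begin{proof}
Let $\eps<1$. Apply Lemma~\ref{l:bulk} with a parameter $\eps'$ that is small in terms of $\eps$. Let $\rho_0$ be its stopping time if $M$ is large enough for that lemma, and let $\rho_0=0$ otherwise. Put $A=\min\{M,2\Delta(\rho_0)+1\}$. In the first case $EA\le2\eps'M+1$. In the second case $A=M=O(\min\{M,L\})$.

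Let $\rho$ be the first time from $\rho_0$ on at which all parts are released. Then $E(\rho-\rho_0)\le2EA$, and from $\rho$ on the server is naive. After rescaling $\eps$, it is enough to prove
\begin{equation}\label{e:goal}
E(T-\rho)\le(1+3\eps)L+O(EA)+o(M),
\end{equation}
with an implied constant independent of $\eps'$. For $M\ge L^2$ this follows from Lemmas~\ref{l:end} and \ref{l:G}(a). So let $M<L^2$. By the same lemmas, the expected remaining time from any state is $O(L^2)$. We show in three steps that every rare part soon has many holders.

(i) Call a part \emph{popular} if at least $N/L^{10}$ peers hold it. Call a node \emph{marked} if it holds a part that is not popular. There are at most $2N/L^8$ marked nodes. Let $u_j$ be the first peer to receive part $j$. An \emph{accident} occurs if the server serves a marked peer, or if a marked node serves $u_j$ for some part $j$ already released. The conditional probability of this in any round is at most $2(M+1)/L^8$. As $ET=O(L^2)$, the probability that an accident ever occurs is $O(L^{-4})$. Until one does, every part held by $u_j$ other than $j$ is popular.

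(ii) Start the clock at time $\rho$. Call a round a \emph{record} if it takes the clock to a new maximum. Such a round is calm. Apply Lemma~\ref{l:part}(a) to each rare part at the first time from $\rho$ on at which it is popular, with $r=M$ and $n=N/L^{10}$. Here $a=a_0$ and $x_*=O(\ln L)$. So there is an integer $z=O(\ln L)$ such that, with probability $1-O(L^{-4})$, no part is both popular and rare at the start of more than $z$ records.

Call a calm round \emph{clear} if at most $z$ parts are both popular and rare at its start. At most $A$ parts are rare at time $\rho$. So, on the event just described, at most $A$ records fail to be clear.

(iii) Let $m=A+\lceil\sqrt L\rceil$. Let $\rho'$ be the first time at which the clock reaches $A+m$ or no part is rare. In a clear round before any accident, $u_j$ holds at most $z+1$ rare parts. If $j$ is rare, $u_j$ therefore gives it to a core peer with conditional probability at least $p=1/(2z+2)$. By the Chernoff bound, the probability that $m$ such rounds occur and yield fewer than $pm/2$ new holders is at most $e^{-pm/8}=o(L^{-6})$. Together with (i) and (ii), this shows that with probability $1-O(L^{-4})$ every part that is rare at time $\rho'$ has at least $pm/2$ holders.

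If this is so at time $\rho'$, apply Lemma~\ref{l:part}(b) with $r=A$, $r'=1$ and $n=pm/2$. Now $a=O(\ln L)$, so the expected further advance of the clock until no part is rare is at most $(1+\eps)L+O(\ln^2L)$. If it is not so, that expected advance is at most $O(L^2)$. Hence the expected total advance from time $\rho$ is at most $2EA+(1+\eps)L+o(L)$. Lemma~\ref{l:clock} gives \eqref{e:goal}. The matching lower bounds follow from \eqref{e:any}.
\end{proof}

\section{Discussion}\label{s:disc}

For equal capacities and uniformly random contacts, we have separated the costs of doing without a controller. Colliding calls cost a factor $e/(e-1)$ on long files. Repetition by the server costs a factor of order $\log^*N$ when $M$ is of order $\log N$. With both removed, the random choice of parts costs at most a constant factor, and asymptotically nothing when $M/\log N$ tends to $0$ or $\infty$. Since $\log^*N\le4$ for any real network, the results support the use of the centralized benchmark proposed in \cite{mww}. They are asymptotic, however, and we have not estimated the rate of convergence or charged for comparing lists of parts.

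Several questions remain. In the \emph{List} scenario, a peer with few useful sources calls each of them with high probability. Lemma~\ref{l:contact} then fails, and our proofs do not apply. For the non-repeating server, we have not found the leading constant when $M$ is proportional to $\log N$. Finally, one may ask whether random useful selection, with suitably weighted contacts, attains the fluid bound of \cite{mww} for unequal capacities once $M$ is much larger than $\log N\log^*N$.

\begin{thebibliography}{99}\small

\bibitem{bks} A.~Bar-Noy, S.~Kipnis and B.~Schieber. Optimal multiple message broadcasting in telephone-like communication systems. \emph{Discrete Applied Mathematics} 100, 2000.

\bibitem{dmc} S.~Deb, M.~M\'edard and C.~Choute. Algebraic gossip: a network coding approach to optimal multiple rumor mongering. \emph{IEEE Transactions on Information Theory} 52, 2006.

\bibitem{dk} B.~Doerr and A.~Kostrygin. Randomized rumor spreading revisited (long version). arXiv:2303.11150.

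\bibitem{fm} C.~Fernandess and D.~Malkhi. On collaborative content distribution using multi-message gossip. In \emph{IPDPS}, 2006.

\bibitem{gs} P.~Ganesan and M.~Seshadri. On cooperative content distribution and the price of barter. In \emph{ICDCS}, 2005.

\bibitem{gr} C.~Gkantsidis and P.~Rodriguez. Network coding for large scale content distribution. In \emph{INFOCOM}, 2005.

\bibitem{h} B.~Haeupler. Analyzing network coding gossip made easy. arXiv:1010.0558.

\bibitem{hz} B.~Hajek and J.~Zhu. The missing piece syndrome in peer-to-peer communication. arXiv:1002.3493.

\bibitem{kn} M.~Khabbazian and D.~Niu. Achieving absolutely optimal block pipelining in organized network coded gossip. In \emph{ICDCS}, 2014.

\bibitem{kc} O.-H.~Kwon and K.-Y.~Chwa. Multiple message broadcasting in communication networks. \emph{Networks} 26, 1995.

\bibitem{lum} A.~Legout, G.~Urvoy-Keller and P.~Michiardi. Rarest first and choke algorithms are enough. arXiv:cs/0609026.

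\bibitem{lw} C.~Lenzen and R.~Wattenhofer. Tight bounds for parallel randomized load balancing. In \emph{STOC}, 2011.

\bibitem{mtgr} L.~Massouli\'e, A.~Twigg, C.~Gkantsidis and P.~Rodriguez. Randomized decentralized broadcasting algorithms. In \emph{INFOCOM}, 2007.

\bibitem{mww} J.~Mundinger, R.~Weber and G.~Weiss. Optimal scheduling of peer-to-peer file dissemination. \emph{Journal of Scheduling} 11:105--120, 2008. arXiv:cs/0606110.

\bibitem{shm} S.~Sanghavi, B.~Hajek and L.~Massouli\'e. Gossiping with multiple messages. \emph{IEEE Transactions on Information Theory} 53(12), 2007. arXiv:cs/0612118.

\end{thebibliography}
\end{document}
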